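# Memory-Rate Tradeoffs for Asynchronous Video Delivery with Rewritable Caches

Claude

*Autonomous unpublished manuscript*

## Abstract

Coded caching schemes for asynchronous video demands keep the caches frozen during delivery, although a viewer knows which chunks come next. We let each user rewrite her cache from the broadcast, with no additional memory, and bound the optimal delivery rate over all codes. The library has $N$ videos of $B$ chunks, and a cache holds $M$ videos, that is, $m=MB$ chunks.

At full load, where every chunk is requested in every slot, and for integer $1\le m\le B$, the optimal rate per video lies between $B/(2m+1)-1/2$ and $B/(2m+1)+3$ streams. For $1\ll m\ll B$ this is half the rate of decentralized coded caching. If the caches start empty, we determine the full-load rate to within half a stream per video.

For $K$ equally spaced users who play the library in a common cyclic order, we determine the rate to within half a stream in total, for every cache size. Up to this error, it is $K/(1+2KM/N)$ when $2KM/N$ is an integer.

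For i.i.d. arrivals with arbitrary popularities and audience retention rates, we determine the rate to within an asymptotic factor of $4/3$, provided that $1\ll m\ll B$ and the mean watched fraction of each video stays bounded away from zero.

## I. Introduction

Coded caching [1], [2] uses the memories of many users jointly, so that one transmission serves several different requests. In its original form, all users ask for whole files at the same time. Viewers of online video start at different times, consume one chunk after another, and often stop early.

Yang, Mohammadi Amiri and Gündüz [3] introduced a slotted model with these features and asked for its optimal memory-rate tradeoff. They proposed a decentralized scheme and a lower bound, and observed that the two remain far apart. Their simulations also show that asynchrony is most costly when the caches are small.

In [3], the caches cannot change once delivery begins. A chunk that a viewer will need in a few seconds is therefore discarded if she overhears it now. We remove this restriction while keeping the same total memory. The cache contents may then depend on the demands and on all earlier transmissions, so converses that rely on the independence of caches and demands no longer apply. We obtain the following results, with rates measured in video streams.

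1. **Full load.** Suppose that a new viewer starts each video in each slot and watches it to the end. For integer $1\le m\le B$,
$$
N\,\frac{B-m}{2m+1}\le R^*\le N\Big(\frac{B}{2m+1}+3\Big).
$$
With no placement phase, the optimal rate per video is within $1/2$ of $\sum_{j=1}^B 1/\min\{j,2m+1\}$.

2. **Continuous playback.** Suppose that $K$ equally spaced users play the library in a common cyclic order. When $2KM/N$ is an integer,
$$
\frac{K(1-M/N)}{1+2KM/N}\le R^*\le\frac{K}{1+2KM/N}.
$$
The left side is the rate of [1] with $KM/N$ doubled. Arbitrary spacings raise the upper bound by a factor of less than $1.172$.

3. **Random demands.** For the traffic of [3], we give two explicit sums over the chunks whose ratio is at most $4/3$. They enclose $R^*$ asymptotically when $1\ll m\ll B$ and the mean watched fractions stay bounded away from zero. When $1\ll m\ll B$ and every chunk is requested in many of any $m$ consecutive slots, $R^*\sim N/(2M)$.

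The lower bounds allow nonlinear coding across videos and slots, and a server that knows the future. The scheme that approaches them uses coding only for the first $m$ chunks of each video.

The second result, and the first one without placement, are informative for large caches as well. The others concern caches smaller than one video, which is where asynchrony matters most (Remark 3). We do not determine the optimal rate for frozen caches.

*Earlier work.* For frozen caches and synchronous demands, the optimal rate is known under uncoded placement [4], and [5] characterizes it within a factor of about two in general. Asynchronous requests with deadlines are treated in [8], [9] for fixed uncoded placement. Pedarsani, Maddah-Ali and Niesen [7] update caches from the broadcast when demands are unpredictable, and obtain bounds within multiplicative and additive constants. We account for memory as they do.

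Storing overheard video for later playback is the basis of harmonic broadcasting [10] and stream merging [11]. Uncoded protocols for limited buffers appear in [12], [13], and pre-filled caches are added in [14]. Our scheme belongs to this family, and its periodic part is harmonic broadcasting with a capped period.

Information-theoretic converses for periodic broadcasting are due to Engebretsen and Sudan [15], and to Evans and Kirkpatrick [16] for limited receiver bandwidth. Neither limits the memory. To our knowledge, the bounds below are the first that account for a finite rewritable memory, hold for all codes, and have the exact leading constant. Lemma 1 is related to the chain-rule converses of [5], [6], with the roles of caches and transmissions exchanged. Lemma 2 is the argument of [17], [18].

Section II describes the model, Section III the scheme, and Section IV the lower bound. Section V compares the bounds numerically, and Section VI concludes. The longer proofs are in the Appendices.

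*Notations:* We write $[n]=\{1,\dots,n\}$, $v^+=\max\{v,0\}$, $X_{a:b}=(X_a,\dots,X_b)$ and $V_{[k]}=(V_1,\dots,V_k)$. The variable $\xi$ is exponential with mean one. Constants in $O(\cdot)$ are absolute.

## II. System Model

A server holds $N$ videos of $F$ bits. Video $i$ consists of chunks $W_{i1},\dots,W_{iB}$ of $F/B$ bits each, and all chunks are independent and uniform. Sizes and entropies are normalized by $F/B$. A user plays one chunk per slot, so rate one is one video stream. Each user has a cache of size $m=MB$, which may be filled before she arrives.

In slot $t$, the server broadcasts a message $X_t$ of length $R_t$ over an error-free link. From $X_t$ and her current cache content, each active user computes the chunk that she plays in this slot and her new cache content. She carries nothing else from one slot to the next. Frozen caches are the special case in which the content never changes.

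We consider three kinds of traffic.

**Random demands [3].** The numbers of arrivals in different slots are i.i.d. copies of a bounded random variable $A$. Each user independently selects video $i$ with probability $p_i$. She then watches at least $j$ chunks with probability $p_{ij}$, where $1=p_{i1}\ge\dots\ge p_{iB}$ are the *audience retention rates*. A user who arrives in slot $t$ listens from slot $t+1$ and plays her $j$th chunk in slot $t+j$. In steady state, $W_{ij}$ is thus requested independently in each slot with probability
$$
\alpha_{ij}=1-\mathbb E\big[(1-p_ip_{ij})^A\big].
$$
We set $x_{ij}=m\alpha_{ij}$, and ignore chunks that are never requested.

**Full load.** In every slot, one user arrives for each video and watches all of it.

**Continuous playback.** There are $K$ permanent users. The $n=NB$ chunks are arranged in a cycle, and a user with lag $\tau$ plays chunk $t-\tau$ modulo $n$ in slot $t$. The users are *equally spaced* if $K$ divides $n$ and the lags are $0,n/K,\dots,(K-1)n/K$.

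Let $\omega$ denote the traffic together with any common randomness. It is independent of the library and determines the lengths $R_t$. As usual, control information is free, since its size does not grow with $F$.

**Definition 1.** A rate $R$ is *achievable* if there are schemes with $F\to\infty$ such that
$$
\limsup_{t_0\to\infty}\frac1{t_0}\sum_{t=1}^{t_0}\mathbb E[R_t]\le R+o(1),
$$
and the error probability of each request tends to zero, uniformly over requests and $\omega$. The infimum of achievable rates is $R^*$. It is denoted by $R^*_\emptyset$ if all caches must start empty.

**Remark 1.** Our schemes are causal, and their placement is decentralized and independent of the demands. Our lower bounds hold even if every encoder, decoder and initial cache depends on all of $\omega$.

## III. Rolling Caching (RC)

For on-demand traffic and integer $m\ge1$, the scheme has parameters $J_1,\dots,J_N\in\{0,\dots,B\}$ and $L\in\mathbb N$. The first $J_i$ chunks of video $i$ are called *popular*, and the first $\min\{m,J_i\}$ form its *head*. The chunks after $J_i$ are cut into blocks of $L$ chunks, of which the last may be shorter. Let $N'$ be the number of videos with $J_i\ge1$.

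### A. Placement Phase

If $N'\ge1$, each user independently stores a uniformly random fraction $q=1/(2N')$ of every head chunk. This takes at most $m/2$ of her cache. She erases it when she finishes the head of her video, or at once if that head is empty.

We use the following result of [2]. With this placement, any $k$ users who each request one head chunk can be served with an expected rate that tends to
$$
\frac{1-q}{q}\big(1-(1-q)^k\big)\le\frac1q \tag{1}
$$
as $F\to\infty$.

### B. Delivery Phase

Identify the bits of a chunk with equally spaced points on the circle $\mathbb R/\mathbb Z$. Consider consecutive chunks $V_1,V_2,\dots$, and call the users who play $V_1$ in slot $\tau+1$ *cohort* $\tau$. Choose rates $y_\tau\in[0,1]$, and let $s_\tau-s_{\tau-1}=y_\tau$.

In slot $\tau+j$, the server sends the arc $(s_{\tau-1},s_\tau]$ of $V_j$, uncoded. Successive transmissions of a chunk therefore roll around the circle. A user in cohort $\tau$ collects only the last full turn, $(s_\tau-1,s_\tau]$, which is complete by the slot in which she plays the chunk. At the end of the slot $k$ slots earlier, she holds a fraction $(1-s_\tau+s_{\tau-k})^+$ of that chunk. Her cache is thus large enough if
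$$
\sum_{k\ge1}(1-s_\tau+s_{\tau-k})^+\le m. \tag{2}
$$
Rounding arcs to whole bits costs a bounded number of bits per user and slot. This is absorbed by sending a vanishing fraction of every requested chunk directly, and we ignore it.

*Constant rates.* If $y_\tau=r$ for all $\tau$, then (2) reads $\sum_{k\ge1}(1-kr)^+\le m$. This is equivalent to $r\ge\rho(m)$, where
$$
\rho(x)\triangleq\max_{T\in\mathbb N}\frac{2(T-x)}{T(T+1)}. \tag{3}
$$
The function $\rho$ is the piecewise linear interpolation of $1/(1+2x)$ at $x=0,\frac12,1,\dots$, and $x\rho(x)<1/2$.

The constant may also depend on the chunk. If the $j$th chunk of a video rolls at rate $r_j$, a user holds $(1-kr_j)^+$ of it $k$ slots before playing it. If $r_j\ge1/j$, its whole last turn is sent after her arrival.

*Adaptive rates.* Set $y_0=1$, and $y_\tau=0$ for $\tau<0$. For $\tau\ge1$, define
$$
\Phi_\tau(y)=\sum_{k\ge1}(1-y-s_{\tau-1}+s_{\tau-k})^+ .
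$$
Set $y_\tau=0$ if cohort $\tau$ is empty, and otherwise
$$
y_\tau=\min\{y\ge0:\Phi_\tau(y)\le m\}. \tag{4}
$$
This rule is causal, and it ensures (2) for every nonempty cohort.

**Algorithm 1 (RC delivery).**

- **PART 1 (heads).** In each slot, serve all requests for head chunks by the coded delivery of [2].
- **PART 2 (other popular chunks).** For $m<j\le J_i$, roll $W_{ij}$ at the constant rate $1/(m+1)$ if $j\le3m$, and $1/(2m+1)$ otherwise.
- **PART 3 (blocks).** Apply rule (4) to each block separately. The transmissions for a cohort continue to the end of the block even if its users leave. A user stores nothing from a block before entering it. The arcs that she misses for this reason are sent again when they are due.

Consider a user who has played at most $m$ chunks and has not entered a block. She holds nothing of any chunk beyond the $3m$th. PART 2 therefore occupies at most $\sum_k(1-k/(m+1))^+=m/2$ of her cache, which leaves room for the placed content. Later it occupies at most $\sum_k(1-k/(2m+1))^+=m$.

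Inside a block she stores only chunks of that block, and (2) applies. The arcs sent again in PART 3 total at most $m$ per nonempty cohort and block, also by (2).

### C. Example

Let $N=1$ and $m=1$, at full load. Split each chunk into three parts, and in slot $t$ send part $t \bmod 3$ of every chunk. After each slot, a user keeps two thirds of her next chunk and one third of the chunk after it. Apart from the start of the video, the rate is $B/3$.

With frozen caches, the decentralized scheme [2] needs about $(1-e^{-1})B$ for large $B$, and the centralized scheme [1] needs $(B-1)/2$. Theorem 4 will show that every code needs at least $(B-1)/3$.

### D. Average Delivery Rate

**Theorem 1.** At full load and for integer $1\le m\le B$,
$$
R^*\le N\Big(\frac B{2m+1}+3\Big),\qquad R^*_\emptyset\le N\sum_{j=1}^B\frac1{\min\{j,2m+1\}}.
$$

*Proof.* By (1), PART 1 costs at most $2N'$. In PART 2, at most $2m$ chunks per video use the higher rate, and $2m\big(\frac1{m+1}-\frac1{2m+1}\big)<1$. The two parts together cost at most
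$$
3N'+\sum_{i=1}^N\frac{J_i}{2m+1}. \tag{5}
$$
Taking $J_i=B$ gives the first bound. For the second, roll every chunk $W_{ij}$ at rate $1/\min\{j,2m+1\}$. ∎

**Theorem 2.** Consider continuous playback with $0<M\le N$, and let $x=KM/N$. For equally spaced users, $R^*\le K\rho(x)$. For arbitrary lags,
$$
R^*\le\frac{2K}{1+2x+\sqrt{1+4x^2}}\le(4-2\sqrt2)\,\frac K{1+2x}.
$$

*Proof.* See Appendix A. ∎

For random demands, define
$$
u(x)\triangleq\frac{1}{2(1+x)}\Big(1+\frac1{1+3x}\Big)=\frac{1/4}{1+x}+\frac{3/4}{1+3x},
$$
$$
\overline R\triangleq\sum_{i,j}\alpha_{ij}u(x_{ij}),\qquad \overline R_1\triangleq B\sum_i\alpha_{i1}u(x_{i1}),\qquad\delta\triangleq M^{1/3}+\frac1m .
$$
The function $\alpha\mapsto\alpha u(m\alpha)$ is increasing and concave. Hence $\overline R\le\overline R_1$, with equality if nobody abandons a video.

**Theorem 3.** For random demands and integer $2\le m\le B$,
$$
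R^*\le\overline R+O(\delta)\,\overline R_1 .
$$

*Proof.* See Appendix B. ∎

## IV. Lower Bound

Define
$$
\ell(x)\triangleq\begin{cases}\big(1+\sqrt{x/6}\big)^{-4},&x\le2/3,\\[2pt] 1/(2+2x),&x>2/3,\end{cases}\qquad\quad \underline R\triangleq\sum_{i,j}\alpha_{ij}\ell(x_{ij}).
$$

**Theorem 4.** The following bounds hold.

(a) At full load and for integer $1\le m\le B$,
$$
R^*\ge N\frac{B-m}{2m+1},\qquad R^*_\emptyset\ge N\Big(\sum_{j=1}^B\frac1{\min\{j,2m+1\}}-\frac12\Big).
$$

(b) For continuous playback with equally spaced users and $0\le M\le N$,
$$
R^*\ge K(1-M/N)\,\rho(KM/N).
$$

(c) For random demands and integer $2\le m\le B$,
$$
R^*\ge\underline R-O(\delta)\,\overline R_1 .
$$

The proof rests on three lemmas. In them, $H$ and $I$ are computed for a fixed $\omega$. We argue as if decoding were error-free. Fano's inequality adds $o(1)$ for each decoded chunk, and each bound involves a number of chunks that does not grow with $F$.

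The first lemma charges each future chunk to the cache, crediting only the transmissions that precede that chunk's own deadline. A cut-set bound would credit the whole window to every chunk, and would lose a factor of about two for large $m$.

**Lemma 1.** If a user plays $V_1,\dots,V_T$ in slots $t+1,\dots,t+T$, then
$$
\sum_{k=1}^T H\big(V_k\mid V_{[k-1]},X_{t+1:t+k}\big)\le m .
$$

*Proof.* Let $Z$ be her cache content just before slot $t+1$. However she rewrites it, $V_k$ is a function of $(Z,X_{t+1:t+k})$. The $k$th term therefore equals
$$
I\big(V_k;Z\mid V_{[k-1]},X_{t+1:t+k}\big)\le I\big(V_k,X_{t+k};Z\mid V_{[k-1]},X_{t+1:t+k-1}\big).
$$
By the chain rule, the right sides sum to at most $H(Z)\le m$. ∎

Fix a scheme of average rate $R$. Write $X^k$ for $X_{t+1:t+k}$, and $\bar H,\bar I$ for entropies averaged over $\omega$ and $t$. The time averages are taken along one subsequence of horizons on which all of them converge. Such a subsequence exists because they are countably many and bounded by $NB$. The averages are invariant under time shifts, and $\bar H(X^1)\le R$.

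For a set $S$ of chunks with content $W_S$, let
$$
r(S)\triangleq\sup_{k\ge1}\frac{\bar I(W_S;X^k)}k .
$$

**Lemma 2.** If $S_1,\dots,S_g$ are disjoint, then $\sum_b r(S_b)\le R$.

*Proof.* Choose any window lengths $k_b$, and relabel so that $k_1\le\dots\le k_g$. Let $f_b(k)=\bar H(X^k\mid W_{S_1},\dots,W_{S_b})/k$. By shift invariance, the increments of $kf_b(k)$ are nonincreasing, so $f_b$ is nonincreasing. Since the chunks are independent,
$$
\frac{\bar I(W_{S_b};X^{k_b})}{k_b}\le\frac{\bar I(W_{S_b};X^{k_b}\mid W_{S_1},\dots,W_{S_{b-1}})}{k_b}=f_{b-1}(k_b)-f_b(k_b).
$$
As $f_b(k_b)\ge f_b(k_{b+1})$, the sum over $b$ is at most $f_0(k_1)\le R$. ∎

The last lemma applies Lemma 1 at every position of a video. Where no user is present, it uses the nearest user ahead and pays one chunk for each position skipped.

**Lemma 3.** Let $S$ consist of consecutive chunks $V_1,\dots,V_L$. Suppose that $V_L$ is played in each slot independently with probability at least $\alpha>0$. Let $\Pr\{E=e\}=\alpha(1-\alpha)^e$ for $e\ge0$. Then, for every $T\in\mathbb N$,
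$$
r(S)\ge\frac{2\,\mathbb E\big[(T-m-E)^+(L-m-E)^+\big]}{T(T+1)} .
$$
In particular, $r(S)\ge(L-m)\rho(m)$ if $\alpha=1$.

*Proof.* Fix $\omega$ and $t$, and put $h(j,k)=H(V_j\mid V_{[j-1]},X_{t+1:t+k})\in[0,1]$. The chain rule gives
$$
\sum_{j=1}^L\big(1-h(j,k)\big)=I(W_S;X^k). \tag{6}
$$
For each integer $z$ with $-T<z<L$, let $D_z=\{z+1,\dots,z+T\}\cap[L]$. Let $E_z$ be the least $e\ge0$ such that some user plays $V_L$ in slot $t+L-z^+-e$. In steady state, $E_z$ is stochastically no larger than $E$.

Suppose that $E_z<|D_z|$, and put $a=z^++E_z$. The user just found plays $V_{a+1},\dots,V_L$ in consecutive slots starting at $t+1$. Since $z\le a$ and conditioning reduces entropy, Lemma 1 gives
$$
\sum_{j\in D_z,\ j>a}h(j,j-z)\le\sum_{j\in D_z,\ j>a}h(j,j-a)\le m .
$$
These sums have $|D_z|-E_z$ terms, so
$$
\sum_{j\in D_z}\big(1-h(j,j-z)\big)\ge\big(|D_z|-m-E_z\big)^+ .
$$
This inequality is trivial if $E_z\ge|D_z|$.

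Now sum over $z$. Every pair $(j,k)\in[L]\times[T]$ occurs exactly once on the left. Using (6) and averaging, we obtain
$$
\frac{T(T+1)}2\,r(S)\ge\sum_{k=1}^T\bar I(W_S;X^k)\ge\mathbb E\sum_z\big(|D_z|-m-E\big)^+ .
$$

It remains to show that $\sum_z(|D_z|-\mu)^+\ge(T-\mu)^+(L-\mu)^+$ for real $\mu\ge0$. Both sides are symmetric in $T$ and $L$, so assume that $\mu<T\le L$, and let $v=T-\mu$. The size $|D_z|$ equals $T$ for $L-T+1$ values of $z$, and takes each value in $[T-1]$ twice. The sum is therefore
$$
(L-T+1)v+2\sum_{i\ge1}(v-i)^+\ge(L-T+1)v+v(v-1)=v(L-\mu).
$$
The inequality holds because $2\sum_{i\ge1}(v-i)^+$ linearly interpolates the convex function $v(v-1)$ at the integers. ∎

*Proof of Theorem 4.* (a) Apply Lemma 3 with $\alpha=1$ to each video, and add the results by Lemma 2. This gives the first bound.

If the caches start empty, $W_{ij}$ can be decoded from any $j$ consecutive messages, so $r(\{W_{ij}\})\ge1/j$. Use these singletons for $j\le\min\{B,2m\}$. If $B>2m$, Lemma 3 gives at least
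$$
\frac{B-2m}{2m+1}-\frac m{2m+1}
$$
for the rest of the video. Lemma 2 then yields the second bound.

(b) Group $NB/K$ consecutive chunks into one, and likewise $NB/K$ consecutive slots. In the new units, the rate is unchanged, the library has $K$ chunks, and the cache size is $KM/N$. Every chunk is played in every slot. Apply Lemmas 2 and 3 to the whole library with $\alpha=1$.

(c) See Appendix C. ∎

**Corollary 1.** Under the assumptions of Theorem 4, the following hold.

(a) At full load, $R^*\sim NB/(2m+1)$ as $M\to0$. Also, $R_\emptyset^*\sim N\sum_j1/\min\{j,2m+1\}$ as $B\to\infty$. Both limits are uniform in the other parameters.

(b) For continuous playback with equally spaced users,
$$
K\rho(KM/N)-\tfrac12<R^*\le K\rho(KM/N).
$$

(c) For random demands, suppose that $\frac1B\sum_jp_{ij}\ge\eta>0$ for every $i$. Then
$$
\Big(\frac34-O(\delta/\eta)\Big)\overline R\le R^*\le\big(1+O(\delta/\eta)\big)\overline R .
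$$

(d) For random demands, if $M\to0$ and $\min_{i,j}x_{ij}\to\infty$ over all $NB$ chunks, then $R^*\sim N/(2M)$.

*Proof.* Parts (a) and (b) follow from Theorems 1, 2 and 4; the case $M=0$ of (b) is unicast.

For (c), Appendix D shows that $u\le\frac43\ell$. Moreover, $\alpha_{ij}u(x_{ij})$ is a concave function of $p_{ij}$ that vanishes at zero. It is therefore at least $p_{ij}\alpha_{i1}u(x_{i1})$, which gives $\overline R\ge\eta\overline R_1$. Now apply Theorems 3 and 4.

For (d), note that $m\ge x_{ij}$, so $\delta\to0$. Both $xu(x)$ and $x\ell(x)$ tend to $1/2$. Hence $\underline R$, $\overline R$ and $\overline R_1$ are all asymptotic to $NB/(2m)$. ∎

**Remark 2.** Theorem 4 also applies to frozen caches, and hence to the original problem of [3]. The lower bound in [3, Theorem 4] is not positive once $MB\ge N$. Theorem 4 has no such restriction.

**Remark 3.** With frozen, decentralized, uncoded caches, the optimal rate for $k$ distinct requests under uniform popularity is the left side of (1) with $q=M/N$ [4]. At full load $k=NB$, and this rate is asymptotic to $N/M$ when $1\ll m\ll B$. Rewriting halves it. Synchronized viewers would give $k=N$, so for this scheme asynchrony costs a factor of at most $1/(1-e^{-M})$. The factor is large only when the cache is smaller than a video.

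**Remark 4.** Rolling at a constant rate does not require sequential demands. Let $m$ be an integer, and let $K\ge NB$ permanent users request arbitrary sequences of chunks. If each user knows her own next $2m$ requests, rate $NB/(2m+1)$ suffices, and the server need not learn any demand. By Theorem 4(b), the worst-case rate is at least $(NB-m)/(2m+1)$. For $B=1$, this determines the rate of repeated coded caching with such foresight to within half a file, for every $N$ and every integer $M\le N$.

## V. Numerical Results

Table I evaluates the bounds when all chunks have the same request probability $\alpha$ and $1\ll m\ll B$. Rates are divided by $NB\alpha$, the rate of multicast without caches. The last row is the limit of the frozen-cache rate in Remark 3.

**Table I.** Normalized delivery rates.

| $x=m\alpha$ | 0.1 | 0.5 | 1 | 2 | 10 |
|---|---|---|---|---|---|
| Lower bound for all codes, $\ell(x)$ | 0.615 | 0.363 | 0.250 | 0.167 | 0.0455 |
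| Upper bound for RC, $u(x)$ | 0.804 | 0.467 | 0.313 | 0.190 | 0.0469 |
| Frozen decentralized caching, $(1-e^{-x})/x$ | 0.952 | 0.787 | 0.632 | 0.432 | 0.1000 |

The ratio $u/\ell$ tends to one in both light and heavy traffic. For $x>2/3$ it equals $1+1/(1+3x)$, so the bounds differ by about 3% at $x=10$.

## VI. Conclusions

We have bounded the delivery rate for asynchronous video demands when caches can be rewritten. The bounds differ by an additive constant per video at full load, and by less than half a stream for equally spaced continuous playback. For heavily requested videos and $1\ll m\ll B$, rewriting halves the rate of decentralized coded caching, and no code improves on this to first order. The exact rate for random demands at intermediate load remains open within the factor $4/3$. So does the exact on-demand tradeoff for pre-filled caches that hold several videos.

## Appendix A: Proof of Theorem 2

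Let $V_1,\dots,V_n$ be the library in playing order. Each user belongs to one cohort in each lap. Consider any $n$-periodic sequence of rates that vanishes on empty cohorts and satisfies (2) on nonempty ones. It defines a scheme of rate $\sum_{\tau=1}^ny_\tau$, since periodicity makes (2) valid across the end of a lap. Requests in a finite initial period are served directly.

For equal spacing $d=n/K$, give each nonempty cohort the rate $r=\rho(x)$. The left side of (2) is then $d\sum_k(1-kr)^+\le dx=m$. This proves the first claim.

For arbitrary lags we use an inequality that holds for rule (4) with any set of nonempty cohorts. Let
$$
Q_\tau=\frac12\sum_{k\ge1}\big((1-s_\tau+s_{\tau-k})^+\big)^2 .
$$
Then $Q_0=0$, $\int_{y_\tau}^1\Phi_\tau=Q_\tau$ and $\int_0^1\Phi_\tau=\frac12+Q_{\tau-1}$. Telescoping gives
$$
\sum_{\tau=1}^{t}\int_0^{y_\tau}\Phi_\tau(y)\,dy=\frac t2-Q_t\le\frac t2 . \tag{7}
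$$

The function $\Phi_\tau$ is convex and vanishes at $1$. If $y_\tau>0$, then $\Phi_\tau(y_\tau)=m$, so $\Phi_\tau(y)\ge m(1-y)/(1-y_\tau)$ for $y\le y_\tau$. Hence
$$
\int_0^{y_\tau}\Phi_\tau\ge\frac m2\Big(\frac1{1-y_\tau}-(1-y_\tau)\Big),
$$
and the right side is convex in $y_\tau$ and vanishes at zero.

Take $t=\Lambda n$ in (7). There are at most $\Lambda K$ nonempty cohorts in this range. By Jensen's inequality, $\bar y=\frac1{\Lambda K}\sum_{\tau=1}^{\Lambda n}y_\tau$ satisfies
$$
\frac1{1-\bar y}-(1-\bar y)\le\frac1x,\qquad\text{that is,}\qquad\bar y\le\frac2{1+2x+\sqrt{1+4x^2}} .
$$

To obtain periodic rates, take a pointwise limit of the averages $\frac1\Lambda\sum_{l=0}^{\Lambda-1}y_{\tau+ln}$ along a subsequence $\Lambda\to\infty$. The limit is $n$-periodic and obeys the same bound on its total rate. It satisfies (2) by convexity and Fatou's lemma. The last inequality of the theorem follows from $\sqrt{1+4x^2}\ge(1+2x)/\sqrt2$. ∎

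## Appendix B: Proof of Theorem 3

**Lemma 4.** Suppose that the cohorts are nonempty independently with probability $\alpha>0$. Let $m\ge2$ and $x=m\alpha$. Under rule (4), the long-term average of $\mathbb E[y_\tau]$ is at most $\frac{m+1}{m-1}\alpha u(x)$.

*Proof.* Consider a nonempty cohort $\tau$. Let $\tau'$ be the previous one, or $0$ if there is none, and let $d=\tau-\tau'$. Then
$$
\Phi_\tau(y)=d(1-y)+G(y),\qquad G(y)=\sum_{k\ge1}(1-y-s_{\tau'}+s_{\tau'-k})^+ .
$$
The gap $d$ is geometric with mean $1/\alpha$ and is independent of $G$. Since $G$ is convex with $G(0)\le m$ and $G(1)=0$, we have $G(y)\le m(1-y)$. It follows that
$$
y_\tau\le\frac d{d+m}. \tag{8}
$$

Fix $y<1$ and condition on $G$. The event $y_\tau>y$ is the event $d>\theta$, where $\theta=(m-G(y))/(1-y)\ge0$. By memorylessness, $\mathbb E[d-\theta\mid d>\theta]\ge1/\alpha-1$. As $\Phi_\tau(y)=m+(1-y)(d-\theta)$, this gives
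$$
\mathbb E\big[\Phi_\tau(y)\mathbb 1\{y_\tau>y\}\big]\ge\Big(m-1+\frac{1-y}\alpha\Big)\Pr\{y_\tau>y\}.
$$
Integrating over $y$,
$$
\mathbb E\int_0^{y_\tau}\Phi_\tau\ge\Big(m-1+\frac1\alpha\Big)\mathbb E[y_\tau]-\frac{\mathbb E[y_\tau^2]}{2\alpha}.
$$

Sum this over the first $\nu$ nonempty cohorts. By (7), the left sides total at most $\nu/(2\alpha)$. By (8), the mean rate of these cohorts is therefore at most
$$
\frac{1+\mathbb E\big[(d/(d+m))^2\big]}{2\big(1+(m-1)\alpha\big)}. \tag{9}
$$

The gap $d$ is stochastically no larger than $1+\xi/\alpha$. The function $v\mapsto(v/(v+m))^2$ is increasing with slope at most $1/m$. The expectation in (9) is thus at most $\gamma(x)+1/m$, where $\gamma(x)=\mathbb E[(\xi/(\xi+x))^2]$.

We claim that $\gamma(x)\le1/(1+3x)$. Let $f(x)=\mathbb E[1/(\xi+x)]$. Integration by parts gives $\mathbb E[(\xi+x)^{-2}]=1/x-f(x)$, and so
$$
\gamma(x)=1+x-x(x+2)f(x).
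$$
For $g(v)=\frac{3v+4}{(3v+1)(v+2)}$, a direct computation shows that
$$
\frac1v-g(v)+g'(v)=\frac{3v^2-2v+4}{v(3v+1)^2(v+2)^2}>0 .
$$
Hence $f(x)\ge\mathbb E[(g-g')(x+\xi)]=g(x)$, which gives the claim.

Since $1+(m-1)\alpha\ge(1-1/m)(1+x)$, the bound (9) is at most $\frac{m+1}{m-1}u(x)$. The nonempty cohorts have density $\alpha$ and all rates are at most one, so the lemma follows from the law of large numbers. ∎

To prove the theorem, let $\epsilon=M^{1/3}\le1$ and $L=\lceil m/\epsilon^2\rceil$, so that $L\le2\epsilon B$. Declare $W_{ij}$ popular if $x_{ij}\ge1/\epsilon$. The popular chunks form a prefix of each video. We use $u(x)\ge1/(2+2x)$ throughout.

*PARTS 1 and 2.* For a popular chunk,
$$
\frac1{2m+1}\le\frac{\alpha_{ij}}{2x_{ij}}\le(1+\epsilon)\,\alpha_{ij}u(x_{ij}).
$$
If $J_i\ge1$, then $\alpha_{i1}u(x_{i1})\ge1/(4m)$, so $N'\le4M\overline R_1$. By (5), these parts cost at most $1+\epsilon$ times the contribution of the popular chunks to $\overline R$, plus $12M\overline R_1$.

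*PART 3.* Consider a block whose first chunk has request probability $\alpha$, with $x=m\alpha<1/\epsilon$. By Lemma 4, it costs at most
$$
\frac{m+1}{m-1}L\alpha u(x)+m\alpha\le\Big(1+\frac4m+4\epsilon\Big)L\alpha u(x).
$$
Here we used $u(x)\ge\epsilon/4$ and $m\le\epsilon^2L$.

For every block except the first of its video, $L\alpha u(x)$ is at most the contribution of the preceding block to $\overline R$. For the first blocks, these quantities total at most $L\sum_i\alpha_{i1}u(x_{i1})\le2\epsilon\overline R_1$. Adding the three parts and using $\overline R\le\overline R_1$ completes the proof. ∎

## Appendix C: Proof of Theorem 4(c)

Take $\epsilon$ and $L$ as in Appendix B. We have $\ell\le4u$, because $\ell\le u$ for $x>2/3$, while $\ell\le1$ and $u\ge3/10$ otherwise. Thus $\underline R\le4\overline R_1$, and we may assume that $\delta$ is smaller than any fixed absolute constant.

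Let $S$ be $L$ consecutive chunks of a video, the last of which has request probability at least $\alpha>0$. Put $x=m\alpha$. For $s>0$, take $T=\lceil m+s/\alpha\rceil$ in Lemma 3. Three facts apply:

- $E$ is stochastically no larger than $\xi/\alpha$.
- $L-m-E\ge L-T$ whenever $T-m-E>0$.
- $T(T+1)\le(1+2/m)^2(m+s/\alpha)^2$.

If $T\le L$, they give
$$
r(S)\ge\frac{(L-T)\,\alpha}{(1+2/m)^2}\cdot\frac{2\,\mathbb E(s-\xi)^+}{(x+s)^2},\qquad\mathbb E(s-\xi)^+=s-1+e^{-s}. \tag{10}
$$

If $x>2/3$, take $s=x+2$. The last fraction in (10) is then at least $1/(2+2x)$, and $T\le5m$.

If $x\le2/3$, we use
$$
2(s-1+e^{-s})\ge\frac{s^2}{(1+s/6)^2}.
$$
This inequality is equivalent to $(6+s)^2e^{-s}\ge36-24s+7s^2-s^3$. The right side is the cubic Taylor polynomial of the left side, whose fourth derivative $s(s+4)e^{-s}$ is nonnegative.

Take $s=\min\{\sqrt{6x},x/\epsilon\}$. Then $s/6\le\sqrt{x/6}$ and $x/s\le\sqrt{x/6}+\epsilon$. The last fraction in (10) is at least
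$$
\big[(1+x/s)(1+s/6)\big]^{-2}\ge(1+\epsilon)^{-2}\ell(x),
$$
and $T\le m+m/\epsilon+1$.

In both cases $T=O(\epsilon L)$, so
$$
r(S)\ge\big(1-O(\delta)\big)L\,\alpha\,\ell(m\alpha). \tag{11}
$$

Cut each video into segments of $L$ chunks, the last possibly shorter. For a full segment, (11) holds with $\alpha=\alpha_{ij}$ for any chunk $W_{ij}$ in the next segment. Hence $r(S)$ is at least $1-O(\delta)$ times the contribution of that next segment to $\underline R$.

Only the first segments remain uncounted. They contribute at most $4L\sum_i\alpha_{i1}u(x_{i1})\le8\epsilon\overline R_1$. Lemma 2 completes the proof. ∎

## Appendix D: Proof that $u\le\frac43\ell$

For $x>2/3$, we have $u/\ell=1+1/(1+3x)<4/3$.

For $x\le2/3$, write $x=6z^2$ with $0\le z\le1/3$. The claim becomes
$$
4(1+6z^2)(1+18z^2)-3(1+9z^2)(1+z)^4\ge0 .
$$
The left side equals
$$
(1-6z+2z^2)^2+z^2(11-96z+224z^2)+z^4(39-108z-27z^2).
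$$
The middle quadratic has negative discriminant, and the last one is nonnegative on $[0,1/3]$. ∎
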